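# A self-adaptive fractional inertial scheme with the optimal complexity exponent for $m$-cyclically monotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inertia accelerates convex minimization, but it cannot improve the optimal order of complexity of general monotone problems. We determine the exponent between these two cases. Consider a solvable equilibrium problem in a real Hilbert space whose bi-function is monotone, Lipschitz-type continuous with constant $c$, and convex and lower semicontinuous in its second argument. We give a method whose only inputs are a starting point and a tolerance $\varepsilon$. If the bi-function is $m$-cyclically monotone, the method reaches relative residual $\varepsilon$ after $O(\kappa^{m/(2m-2)}\log^2(2\kappa))$ strongly convex programs, where $\kappa=\max\{1,c/\varepsilon\}$. A condition on triples of points thus lowers the exponent from $1$ to $3/4$. For problems of angle $\theta$, the exponent is $\pi/(2\pi-2\theta)$. In infinite dimensions, no deterministic method that queries the sections $f(u,\cdot)$ has a smaller exponent. The proof replaces the missing potential by a harmonic extension of the sequence of iterates.

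**Keywords:** equilibrium problem; cyclic monotonicity; Lipschitz-type condition; self-adaptive step size; acceleration; lower complexity bound

**Mathematics Subject Classification:** 47J25, 47H05, 65K15, 90C60

## 1. Introduction

Let $C$ be a non-empty closed convex set in a real Hilbert space $\mathcal H$, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The *equilibrium problem* [7] is:

$$\text{find }\wp^*\in C\text{ with }f(\wp^*,w)\ge0\quad\text{for all }w\in C.\tag{EP}$$

Throughout, its solution set $Ep(f,C)$ is non-empty and the following conditions hold.

(c1) $f$ is *monotone*: $f(u,v)+f(v,u)\le0$ for all $u,v\in C$.

(c2) $f$ is *Lipschitz-type continuous* [16]: for some $c>0$,
$$f(u,w)\le f(u,v)+f(v,w)+c\|u-v\|^2+c\|v-w\|^2\quad\text{for all }u,v,w\in C.$$

(c3) $f(u,\cdot)$ is convex and lower semicontinuous for each $u\in C$.

For an integer $m\ge2$, the bi-function is *$m$-cyclically monotone* [1] if
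$$f(v_1,v_2)+f(v_2,v_3)+\dots+f(v_m,v_1)\le0\quad\text{for all }v_1,\dots,v_m\in C.\tag{1.1}$$
The case $m=2$ is (c1). If (1.1) holds for every $m$, then (EP) is a convex minimization problem, by Rockafellar's theorem [24]. For a fixed $m$, no potential need exist.

The extragradient method for (EP) [22] and its variants are built from the strongly convex programs
$$\arg\min_{w\in C}\Big\{\chi f(v,w)+\tfrac12\|w-u\|^2\Big\}.\tag{1.2}$$
Hieu et al. [12] chose the step size $\chi$ from observed values of $f(u,w)-f(u,v)-f(v,w)$, so that $c$ need not be known. Our starting point is the paper of ur Rehman et al. [23], who made this rule non-monotonic and proved weak convergence of a Popov-type scheme for pseudo-monotone bi-functions. They aim at a faster method that uses only local information, but prove no rate. Recent adaptive methods for variational inequalities include [21, 26].

We measure speed by the number of programs (1.2). Given $u_0\in C$, put $D=\operatorname{dist}(u_0,Ep(f,C))$. We call $v\in C$ an *$\varepsilon$-solution*, or a point of relative residual $\varepsilon$, if
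$$f(v,w)\ge-\varepsilon D\,(D+\|w-v\|)\quad\text{for all }w\in C.\tag{1.3}$$
For an equation $F(v)=0$ this means $\|F(v)\|\le\varepsilon D$. If $C$ has diameter $R$, it implies $\inf_w f(v,w)\ge-2\varepsilon R^2$. We write $\kappa=\max\{1,c/\varepsilon\}$.

For variational inequalities, both ends of the scale (1.1) are understood. Up to logarithms, monotone problems need order $\kappa$ steps [9, 30], and potential problems need order $\kappa^{1/2}$ [18, 19]. Methods that exploit a given potential part [8] or a weak coupling [28] still have a term of order $1/\varepsilon$ when the non-potential part is fixed. Intermediate rates are known for *linear* problems, through polynomial approximation on the numerical range or the spectrum [3, 10, 20], but that argument does not give global bounds for nonlinear or constrained problems. To our knowledge, no exponent below $1$ was known for the nonlinear class (1.1) with any finite $m$.

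This leads to the question: *how much cyclic monotonicity does acceleration require, and can a self-adaptive method exploit it without being told that it is present?*

Three points are enough. Our contributions are as follows.

- Algorithm 1 knows none of $c$, $D$ and $m$. Under (c1)–(c3) and (1.1), it finds an $\varepsilon$-solution with $O(\kappa^{m/(2m-2)}\log^2(2\kappa))$ programs (Theorem 3.5). For $m=2,3,4,\dots$, the exponents are $1,\frac34,\frac23,\dots$, with limit $\frac12$.
- In infinite dimensions, each of these exponents is optimal among deterministic methods that query the sections $f(u,\cdot)$ (Theorem 3.7).
- Both results extend to a continuous scale of angle conditions. The main tool is an inequality for arbitrary sequences in the graph of an operator of given angle (Theorem 3.3).

Condition (c1) is stronger than the pseudo-monotonicity used in [23]. On the other hand, we need no weak continuity in the first argument.

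Several ingredients are borrowed. The link between cyclic monotonicity and angles goes back to Asplund [2]; see also [4]. Multipliers and their factorization come from Zames and Falb [31], and exponentially weighted multipliers were applied to optimization in [14]. In several variables, these non-symmetric multipliers rely on a potential [25]. The function $\Omega$ in Lemma 3.2 is modelled on the conformal solution of the Hall plate problem [29]. Our inertial weights are those of discrete fractional calculus [15], and the stopping test is the relative error criterion of [27].

Section 2 collects definitions and auxiliary facts. Section 3 contains the algorithm and both complexity bounds. Sections 4 and 5 give applications and examples.

## 2. Preliminaries

An operator $A:\mathcal H\rightrightarrows\mathcal H$ is *$m$-cyclically monotone* if $\sum_{k=1}^m\langle a_k,x_{k+1}-x_k\rangle\le0$ whenever $a_k\in Ax_k$ and $x_{m+1}=x_1$.

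We use the following facts from [5]. A monotone operator is maximal if $I+\chi A$ is onto for some $\chi>0$. In that case every resolvent $J_{\chi A}=(I+\chi A)^{-1}$ is everywhere defined and firmly nonexpansive. Moreover, $\{(x+\chi a,a):a\in Ax\}$ is the graph of a Lipschitz map on $\mathcal H$, the *Yosida approximation*.

To $f$ we attach the operator
$$A_fu=\{s\in\mathcal H: f(u,w)\ge\langle s,w-u\rangle\ \text{ for all }w\in C\}\quad(u\in C),$$
with $A_fu=\emptyset$ outside $C$. Its zeros are the solutions of (EP), and it is $m$-cyclically monotone whenever $f$ is.

Let $0<\theta\le\pi/2$. A bounded linear map $T$ is *$\theta$-sectorial* if, for all $h,k$,
$$\cos\theta\,\big|\langle Th,k\rangle-\langle Tk,h\rangle\big|\le\sin\theta\,\big(\langle Th,h\rangle+\langle Tk,k\rangle\big).\tag{2.1}$$
Equivalently, $\langle Tw,w\rangle$ lies in the closed sector $|\arg z|\le\theta$ for every $w$ in the complexified space. These maps form a closed convex cone.

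**Definition 2.1.** Let $\mathcal A_\theta$ be the class of Lipschitz maps $F:\mathcal H\to\mathcal H$ with the following property. For each $x\in\mathcal H$ and each finite-dimensional subspace $E$, with orthogonal projection $P_E$, the map $h\mapsto P_EF(x+h)$ on $E$ has a $\theta$-sectorial derivative almost everywhere.

A set-valued operator $A$ *has angle $\theta$* if there is a sequence $F_n\in\mathcal A_\theta$ such that each point of the graph of $A$ is the limit of some sequence $(x_n,F_n(x_n))$.

Both notions are preserved by positive scaling and by translation of the graph. Taking $\dim E=1$ shows that maps in $\mathcal A_\theta$ are monotone.

**Lemma 2.2** (cf. [2]). *A bounded linear map $T$ is $m$-cyclically monotone if and only if it is $\pi/m$-sectorial.*

*Proof.* The case $m=2$ is immediate, so let $m\ge3$. Write a cycle as $h_k=\sum_{l=0}^{m-1}e^{2\pi\mathrm ikl/m}\hat h_l$. Then
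$$\sum_k\langle Th_k,h_k-h_{k+1}\rangle=m\sum_l\operatorname{Re}\big[(1-e^{-2\pi\mathrm il/m})\langle T\hat h_l,\hat h_l\rangle\big].$$
The non-zero factors $1-e^{-2\pi\mathrm il/m}$ have arguments of modulus at most $\pi/2-\pi/m$, with equality for $l=1$ and $l=m-1$. This proves sufficiency. For necessity, take $\hat h_1=w$, $\hat h_{m-1}=\bar w$ and all other coefficients zero, and then exchange $w$ and $\bar w$. □

**Lemma 2.3.** (i) *A maximal monotone, $m$-cyclically monotone operator has angle $\pi/m$.*

(ii) *If $F\in\mathcal A_\theta$ and $N_C$ is the normal cone operator, then $F+N_C$ has angle $\theta$.*

*Proof.* (i) Let $F_n$ be the Yosida approximation with parameter $1/n$. It is $m$-cyclically monotone, because $\sum_k\langle a_k,a_{k+1}-a_k\rangle\le0$ on every cycle. The same is then true of each map $h\mapsto P_EF_n(x+h)$ and, by shrinking cycles to a point, of its derivative wherever that exists. Rademacher's theorem and Lemma 2.2 give $F_n\in\mathcal A_{\pi/m}$. Finally, $F_n(x+a/n)=a$ for $a\in Ax$.

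(ii) By the proof of (i), the Yosida approximations $G_n$ of $N_C$ belong to $\mathcal A_{\pi/m}$ for all $m$. Hence $F+G_n\in\mathcal A_\theta$. For $s\in N_C(x)$, this map sends $x+s/n$ to $F(x+s/n)+s$, which tends to $F(x)+s$. □

The next lemma is the classical consequence of the Herglotz representation.

**Lemma 2.4.** *Let $H$ be holomorphic in the unit disc, with $\operatorname{Re}H\ge0$ and $H(0)=1$. Then, for $|z|\le r<1$,*
$$\frac{1-r}{1+r}\le\operatorname{Re}H(z)\le|H(z)|\le\frac{1+r}{1-r}.$$

Let $S$ be the delay $(Sx)_n=x_{n-1}$ on $\ell_2(\mathbb Z,\mathcal H)$, and parametrize the unit circle by $z=e^{-\mathrm i\omega}$. A function $\Phi=\sum_k\Phi_kz^k$ with real, absolutely summable coefficients defines the operator $\Phi(S)=\sum_k\Phi_kS^k$. By Parseval's identity,
$$\|\Phi(S)\|\le\max_{|z|=1}|\Phi|,\qquad\langle\Phi(S)x,x\rangle\ge\Big(\min_{|z|=1}\operatorname{Re}\Phi\Big)\|x\|^2.\tag{2.2}$$
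If $\Phi$ is a power series, $\Phi(S)$ also acts on sequences indexed by $1,\dots,N$, extended by zero to $n\le0$. This action respects products and satisfies (2.2). Recall also that Lipschitz functions on the circle have absolutely summable Fourier coefficients.

## 3. Main results

For $\beta\in[1,2]$ and $\rho\in(0,\frac12]$, define the inertial weights $g_k$ by
$$\big(1-(1-\rho)z\big)^\beta=\sum_{k\ge0}g_kz^k,\qquad g_k=\binom\beta k(\rho-1)^k.$$
In (3.1) below, $\beta=1$ gives an anchored iteration and $\beta=2$ gives an inertial iteration of the type in [11, 19]. The algorithm searches among the intermediate orders.

---

**Algorithm 1** (Self-adaptive fractional inertial method)

**Step 0.** Choose $u_0\in C$ and $\varepsilon>0$. Set $j=l=1$.

**Step 1.** Start a *run* with $v_0=u_0$ and
$$\sigma=4^{-j},\quad\chi=\frac{2\sigma}\varepsilon,\quad\rho=2^{-l},\quad\beta=\frac{2j}l,\quad N=12(l+2)2^l,\quad K=3l+11.$$

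**Step 2.** For $n=1,\dots,N$, compute
$$u_n=u_0-\sum_{k=1}^{n-1}g_k(v_{n-k}-u_0),\tag{3.1}$$
put $y_0=v_{n-1}$, compute
$$y_{i+1}=\arg\min_{w\in C}\Big\{\chi f(y_i,w)+\tfrac12\|w-u_n\|^2\Big\},\qquad i=0,\dots,K,\tag{3.2}$$
and set $v_n=y_K$.

**Step 3.** During Step 2, check for each $n$ and each $1\le i\le K$ that
$$8\chi\big[f(y_{i-1},y_{i+1})-f(y_{i-1},y_i)-f(y_i,y_{i+1})\big]\le\|y_{i-1}-y_i\|^2+\|y_i-y_{i+1}\|^2.\tag{3.3}$$
At the first failure, abandon the run, increase $j$ by one, set $l=j$ and go to Step 1.

**Step 4.** With the points $y_i$ computed for $n=N$, put
$$s=\frac{u_N-y_{K+1}}\sigma,\qquad\Gamma=\|y_K-u_N\|^2-\|y_{K+1}-u_N\|^2-2\chi f(y_K,y_{K+1}).$$
If
$$\|s+v_N-u_0\|^2+\Gamma/\sigma\le\tfrac14\|v_N-u_0\|^2,\tag{3.4}$$
stop and return $v_N$. Otherwise increase $l$ by one and go to Step 1.

---

Note that $\sigma=\rho^\beta$. The proof of Theorem 3.5 shows that $l\le2j$ always holds, so that $\beta\in[1,2]$. The test (3.3) compares $\chi$ with the step size quotient of [12, 23]. By (c2), it holds whenever $\chi\le1/(8c)$.

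**Lemma 3.1.** *Assume* (c1)–(c3). *Then $A_f$ is maximal monotone. Moreover, let $y_0\in C$, $u\in\mathcal H$ and $\chi>0$, and generate $y_i$ by* (3.2) *with $u$ in place of $u_n$. Put $p=J_{\chi A_f}u$ and*
$$\Gamma_i=\|y_i-u\|^2-\|y_{i+1}-u\|^2-2\chi f(y_i,y_{i+1}).$$

(i) *We have $\|y_i-y_{i+1}\|^2\le\Gamma_i$, and $\chi f(y_i,w)\ge\langle u-y_{i+1},w-y_i\rangle-\Gamma_i/2$ for all $w\in C$.*

(ii) *We have $\|y_i-p\|^2\le\Gamma_i$.*

(iii) *If* (3.3) *holds for $1\le i\le K$, then $\sqrt{\Gamma_K}\le2^{1-K}\|y_0-p\|$.*

*Proof.* Strong convexity of the program defining $y_{i+1}$ gives, for $w\in C$,
$$2\chi f(y_i,w)\ge\|y_i-u\|^2-\|w-u\|^2+\|w-y_{i+1}\|^2-\Gamma_i.\tag{3.5}$$
The right side equals $2\langle u-y_{i+1},w-y_i\rangle+\|y_i-y_{i+1}\|^2-\Gamma_i$. This yields the second claim in (i), and the choice $w=y_i$ yields the first.

Using (3.5) with index $i-1$ and $w=y_{i+1}$, we get
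$$\Gamma_i\le2\chi\big[f(y_{i-1},y_{i+1})-f(y_{i-1},y_i)-f(y_i,y_{i+1})\big]-\|y_i-y_{i+1}\|^2.$$
Hence (3.3) implies
$$\Gamma_i\le\tfrac14\|y_{i-1}-y_i\|^2\le\tfrac14\Gamma_{i-1}.\tag{3.6}$$

To prove maximality, take $\chi=1/(8c)$. Then (3.6) holds for all $i\ge1$, so $y_i$ converges to some $y\in C$. By (i), (c1) and lower semicontinuity, $\chi f(w,y)\le-\langle u-y,w-y\rangle$. Condition (c2) for the triple $(y,w,y)$ then gives
$$\chi f(y,w)\ge\langle u-y,w-y\rangle-\tfrac14\|w-y\|^2.$$
Replace $w$ by $y+t(w-y)$, use convexity, divide by $t$ and let $t\downarrow0$. The quadratic term disappears, so $u\in y+\chi A_fy$. Thus $I+\chi A_f$ is onto.

Now let $\chi>0$ be arbitrary. The definition of $p$ gives
$$2\chi f(p,y_i)\ge\|u-p\|^2+\|y_i-p\|^2-\|y_i-u\|^2.$$
Adding (3.5) with $w=p$ and using (c1) proves (ii).

Finally, (3.6) gives $\sqrt{\Gamma_K}\le2^{-K}\|y_0-y_1\|$. By (ii) and (3.6), $\|y_1-p\|\le\frac12\|y_0-y_1\|$, so $\|y_0-y_1\|\le2\|y_0-p\|$. This proves (iii). □

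We next construct a substitute for a potential. Fix $\theta\in(0,\pi/2]$ and put $\mu=\theta/\pi$. For $0<t<\frac12$ and $0\le\omega\le2\pi$, let
$$\phi(t)=(\sin\pi t)^{\mu-1}(\cos\pi t)^{-\mu},\qquad V(\omega)=\int_0^{1/2}e^{\mathrm i(\pi-\omega)t}\phi(t)\,dt.$$
Since $\operatorname{Re}V>0$, the function $\psi=\arg V$ is smooth on $[0,2\pi]$. Define
$$M(\omega)=(1-e^{-\mathrm i\omega})\,\overline{V(\omega)}/V(\omega)=(1-z)e^{-2\mathrm i\psi(\omega)}.$$

**Lemma 3.2.** (i) *We have $\psi(2\pi-\omega)=-\psi(\omega)$, and $0\le\psi\le\theta/2$ on $[0,\pi]$. The function $M$ is Lipschitz on the circle, has real Fourier coefficients, and satisfies $\operatorname{Re}M\ge0$.*

(ii) *If $F\in\mathcal A_\theta$ and $F(0)=0$, then*
$$\sum_{n\in\mathbb Z}\langle F(x_n),(M(S)x)_n\rangle\ge0\quad\text{for all }x\in\ell_2(\mathbb Z,\mathcal H).\tag{3.7}$$

*Proof.* (i) The symmetry follows from $V(2\pi-\omega)=\overline{V(\omega)}$. Also,
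$$|V|^2\psi'=-\int_0^{1/2}\!\!\int_0^{1/2}t\cos\big((\pi-\omega)(t-t')\big)\phi(t)\phi(t')\,dt\,dt'\le0.$$
The formula $\int_0^{1/2}(\tan\pi t)^\alpha dt=1/(2\cos(\pi\alpha/2))$, valid for $|\alpha|<1$, gives
$$V(0)=\frac1{2\sin(\theta/2)}+\frac{\mathrm i}{2\cos(\theta/2)}=\frac{e^{\mathrm i\theta/2}}{\sin\theta}.$$
So $\psi$ decreases from $\theta/2$ to $0$ on $[0,\pi]$. It follows that $\arg M=(\pi-\omega)/2-2\psi$ lies in $[-\pi/2,\pi/2]$. The remaining claims hold because $M$ is smooth on $[0,2\pi]$, vanishes at both ends, and satisfies $M(2\pi-\omega)=\overline{M(\omega)}$.

(ii) *An integral inequality.* Let $E$ be a finite-dimensional subspace, and write $F$ for $P_EF|_E$. Let $W(\zeta)$, $\zeta=t+\mathrm is$, be holomorphic for $s>0$, with values in $E+\mathrm iE$. Suppose that $W$ has period $N_0$ and that $W'$ decays exponentially as $s\to\infty$. Put
$$X=\operatorname{Im}W,\qquad Y=\operatorname{Im}(e^{-\mathrm i\theta}W),\qquad\mathcal I(s)=\int_0^{N_0}\langle F(X),Y_t\rangle\,dt.$$
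The Cauchy–Riemann equations give
$$Y_t=\cos\theta\,X_t-\sin\theta\,X_s,\qquad Y_s=\cos\theta\,X_s+\sin\theta\,X_t.$$
Suppose first that $F$ is smooth, and put $T=F'(X)$. Integration by parts in $t$ and (2.1) yield
$$\begin{aligned}\mathcal I'(s)&=\int_0^{N_0}\big(\langle TX_s,Y_t\rangle-\langle TX_t,Y_s\rangle\big)dt\\&=\int_0^{N_0}\Big[\cos\theta\big(\langle TX_s,X_t\rangle-\langle TX_t,X_s\rangle\big)-\sin\theta\big(\langle TX_s,X_s\rangle+\langle TX_t,X_t\rangle\big)\Big]dt\le0.\end{aligned}$$
Since $\mathcal I(s)\to0$ as $s\to\infty$, we obtain
$$\mathcal I(s)\ge0\quad\text{for all }s>0.\tag{3.8}$$
Mollification preserves (2.1) and approximates a Lipschitz map uniformly, so (3.8) holds without smoothness.

*Interpolation of a periodic sequence.* Let $(x_n)\subset E$ have integer period $N_0$. Write $x_n=\sum_\omega\hat x(\omega)e^{\mathrm i\omega n}$, where $\omega=2\pi k/N_0$ and $0\le k<N_0$. We construct $W$ so that, on the real axis, $Y$ moves only while $X$ rests at one of the points $x_n$.

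The function $\tan\pi\zeta$ maps the upper half-plane into itself. Using the principal power, put
$$\Omega(\zeta)=\frac{(\tan\pi\zeta)^\mu}{\sin\pi\zeta}.$$
Then $\Omega(\zeta+1)=-\Omega(\zeta)$, and $\Omega=O(e^{-\pi s})$ as $s\to\infty$. For $0<t<\frac12$, the boundary values are
$$\Omega(t)=\phi(t),\qquad\Omega(-t)=-e^{\mathrm i\theta}\phi(t).$$
Since $|\Omega|=|\sin\pi\zeta|^{\mu-1}|\cos\pi\zeta|^{-\mu}$, we have $|\Omega(t+\mathrm is)|\le|\Omega(t)|$, and the latter function is locally integrable on $\mathbb R$.

Define $W$, up to a constant, by
$$W'(\zeta)=\Omega(\zeta)\sum_{\omega\ne0}\alpha(\omega)e^{\mathrm i(\omega-\pi)\zeta},\qquad\alpha(\omega)=-\frac{(1-e^{-\mathrm i\omega})\hat x(\omega)}{V(\omega)\sin\theta}.$$
The sum is real on the real axis, because $\alpha(2\pi-\omega)=\overline{\alpha(\omega)}$. The shift $\zeta\mapsto\zeta+1$ multiplies the term of $W'$ with index $\omega$ by $e^{\mathrm i\omega}$, so $W'$ has period $N_0$. It decays exponentially because $|\omega-\pi|<\pi$. The constant $W(\zeta+N_0)-W(\zeta)$ is therefore zero.

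By dominated convergence, $W'(\cdot+\mathrm is)$ converges in $L^1(0,N_0)$ as $s\downarrow0$. Since $W$ extends continuously to $\zeta=\frac14$, the functions $W(\cdot+\mathrm is)$ converge uniformly. Thus (3.8) also holds at $s=0$.

On $(n,n+\frac12)$ the vector $W'$ is real, so $X_t=0$. On $(n-\frac12,n)$ the vector $e^{-\mathrm i\theta}W'$ is real, so $Y_t=0$. Integrating the boundary values gives
$$X(n)-X(n-1)=-\sin\theta\sum_{\omega\ne0}\alpha(\omega)V(\omega)e^{\mathrm i\omega n}=x_n-x_{n-1},$$
$$\int_n^{n+1/2}Y_t\,dt=-\sin\theta\sum_{\omega\ne0}\alpha(\omega)\overline{V(\omega)}e^{\mathrm i\omega n}=(M(S)x)_n.$$
Choose the constant in $W$ so that $X(0)=x_0$. Then $X=x_n$ on $[n,n+\frac12]$, and $\mathcal I(0)\ge0$ is precisely (3.7) with the sum taken over one period.

*Passage to $\ell_2$.* For finitely supported $x$, let $E$ be the span of its entries, periodize $x$ and let $N_0\to\infty$. Since $F(0)=0$ and the coefficients of $M$ are summable, we get (3.7). The general case follows by density, as $F$ is Lipschitz. □

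Inequality (3.7) involves both the past and the future. The next theorem turns it into a weighted inequality for finite sequences.

**Theorem 3.3.** *For every $\theta\in(0,\pi/2]$ there is a zero-free holomorphic function $Q$ on the unit disc, with real Taylor coefficients, $Q(0)=1$ and $|\arg Q|\le\theta/2$, that has the following property. Let $B$ have angle $\theta$, let $0\in B0$, and let $a_n\in Bx_n$ for $n=1,\dots,N$. For $0<r<1$, put $\tilde x_n=r^{-n}x_n$ and $\tilde a_n=r^{-n}a_n$. Then, with $G(z)=(1-z)/Q(z)$,*
$$\sum_{n=1}^N\big\langle(Q(rS)\tilde a)_n,(G(rS)\tilde x)_n\big\rangle\ge0.\tag{3.9}$$

*Proof.* Since $\psi$ is real and odd on the circle, its Fourier series has the form $2\mathrm i\psi=\sum_{k\ge1}b_k(z^k-\bar z^k)$ with real $b_k$. Define $Q(z)=\exp\sum_{k\ge1}b_kz^k$. Then $\arg Q$ is the Poisson integral of $\psi$, so $|\arg Q|\le\theta/2$.

*Factorization.* For $0<\eta<1$, the principal logarithm $\log(M+\eta)=\sum_k\lambda_kz^k$ is Lipschitz and has real coefficients. Put
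$$G_\eta(z)=\exp\sum_{k\ge1}\lambda_kz^k,\qquad Q_\eta(z)=\exp\sum_{k\ge1}\lambda_{-k}z^k.$$
These functions and their reciprocals have absolutely summable Taylor series, and $M+\eta=e^{\lambda_0}G_\eta(z)Q_\eta(\bar z)$ on the circle. Since $|M|\le|M+\eta|\le3$, dominated convergence gives
$$\log(M+\eta)\to\log(1-z)-2\mathrm i\psi\quad\text{in }L^1\text{ as }\eta\downarrow0.$$
Hence the Taylor coefficients of $G_\eta$ and $Q_\eta$ converge to those of $G$ and $Q$.

Suppose for now that $B=F\in\mathcal A_\theta$. For $x\in\ell_2(\mathbb Z,\mathcal H)$ and $a_n=F(x_n)$, we have $\langle a,x\rangle\ge0$. Together with (3.7), this gives
$$\langle G_\eta(S^*)a,Q_\eta(S^*)x\rangle\ge0.\tag{3.10}$$

*Removing the past.* Fix $k\in\mathbb Z$, and apply (3.10) to
$$x'=Q_\eta(S^*)^{-1}\mathbf 1_{[k,\infty)}Q_\eta(S^*)x,\qquad a'_n=F(x'_n).$$
The $n$th output of a power series in $S^*$ depends only on inputs with index at least $n$. Hence $x'_n=x_n$ and $a_n'=a_n$ for $n\ge k$, while $Q_\eta(S^*)x'$ vanishes for $n<k$. Therefore
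$$\sum_{n\ge k}\big\langle(G_\eta(S^*)a)_n,(Q_\eta(S^*)x)_n\big\rangle\ge0.\tag{3.11}$$

*Inserting the weights.* Let $x$ have finite support. Multiply (3.11) by $(1-r^2)r^{-2k}$ and sum over $k\in\mathbb Z$. The double sum converges absolutely, and the $n$th term receives the weight $r^{-2n}$. Since $r^{-n}(\Phi(S^*)x)_n=(\Phi(rS^*)\tilde x)_n$ for a power series $\Phi$, we obtain
$$0\le\langle G_\eta(rS^*)\tilde a,Q_\eta(rS^*)\tilde x\rangle=\langle Q_\eta(rS)\tilde a,G_\eta(rS)\tilde x\rangle.\tag{3.12}$$
The equality uses the fact that convolutions on $\mathbb Z$ commute. The map $\tilde x\mapsto\tilde a$, given by $\tilde a_n=r^{-n}F(r^n\tilde x_n)$, is Lipschitz on $\ell_2$. Thus (3.12) holds for every $\tilde x\in\ell_2$.

*Removing the future.* Let $\tilde x$ be supported in $\{1,\dots,N\}$, and apply (3.12) to
$$G_\eta(rS)^{-1}\mathbf 1_{(-\infty,N]}G_\eta(rS)\tilde x.$$
This sequence agrees with $\tilde x$ for $n\le N$, and its image under $G_\eta(rS)$ vanishes for $n>N$. We obtain (3.9) with $Q_\eta,G_\eta$ in place of $Q,G$. Only finitely many Taylor coefficients occur, so we may let $\eta\downarrow0$.

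For general $B$, take the approximating maps of Definition 2.1. Translate their graphs so that the points approximating $(0,0)$ move to the origin, apply the case just proved, and pass to the limit in the finite sum. □

For subdifferentials, (3.9) holds with $Q=1$ and is the weighted inequality of the type used in [14]. The bound $|\arg Q|\le\theta/2$ measures what is lost without a potential.

**Lemma 3.4.** *Let $A$ be maximal monotone with angle $\theta$. Let $1\le\beta\le2-2\theta/\pi$, $0<\rho\le\frac12$ and $\chi>0$. Put*
$$\sigma=\rho^\beta,\quad r=\sqrt{1-\rho},\quad\bar p=J_{(\chi/\sigma)A}u_0,\quad h=u_0-\bar p,\quad\tau_n=2^8\rho^{-4}r^n\|h\|.$$
*Suppose that $v_0=u_0$ and that, for $1\le n\le N$, the point $u_n$ is given by* (3.1) *and*
$$\|v_n-p_n\|\le\delta\|v_{n-1}-p_n\|,\qquad\text{where }p_n=J_{\chi A}u_n,\quad\delta=2^{-10}\rho^3.\tag{3.13}$$
*Then, for $1\le n\le N$,*
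$$\|p_n-\bar p\|\le\tau_n,\qquad\|v_n-\bar p\|\le\tau_n,\qquad\|u_n-\bar p-\sigma h\|\le3\tau_n.$$

*Proof.* For $\beta\in[1,2]$ we have $\sum_{k\ge1}|\binom\beta k|=2\beta-1\le3$. Also $g_0=1$ and $\sum_{k\ge0}g_k=\sigma$. With the convention $v_n=u_0$ for $n\le0$, formula (3.1) becomes
$$u_n-\bar p-\sigma h=-\sum_{k\ge1}g_k(v_{n-k}-\bar p).\tag{3.14}$$
Put $x_n=p_n-\bar p$, $e_n=v_n-p_n$ and $a_n=u_n-p_n-\sigma h$. The operator $B=\chi A(\bar p+\cdot)-\sigma h$ has angle $\theta$, and $0\in B0$ and $a_n\in Bx_n$. By (3.14),
$$\sum_{k=0}^{n-1}g_kx_{n-k}+a_n=d_n,\qquad d_n:=-\Big(\sum_{k\ge n}g_k\Big)h-\sum_{k=1}^{n-1}g_ke_{n-k}.$$
Let a tilde denote multiplication by $r^{-n}$, and take norms of sequences over $1\le n\le N$. Since $|\sum_{k\ge n}g_k|\le3r^{2n}$,
$$(I-rS)^\beta\tilde x+\tilde a=\tilde d,\qquad\|\tilde d\|\le3\rho^{-1/2}\|h\|+3\|\tilde e\|.\tag{3.15}$$

Consider $H(z)=Q(z)^2(1-z)^{\beta-1}$. The restriction on $\beta$ is exactly what gives
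$$|\arg H|\le\theta+(\beta-1)\frac\pi2\le\frac\pi2.$$
Lemma 2.4, applied to $H$ and to $Q^2$, yields $\operatorname{Re}H(rz)\ge\rho/4$ and $|Q(rz)|^2\le4/\rho$ for $|z|=1$.

Put $y=G(rS)\tilde x$. Applying $Q(rS)$ to (3.15) gives $H(rS)y+Q(rS)\tilde a=Q(rS)\tilde d$. Take the inner product with $y$, and use (3.9) and (2.2):
$$\frac\rho4\|y\|^2\le\Big(\frac4\rho\Big)^{1/2}\|\tilde d\|\,\|y\|.$$
Since $\tilde x=(I-rS)^{-1}Q(rS)y$ and $(1-r)^{-1}\le2/\rho$, it follows that
$$\|\tilde x\|\le32\rho^{-3}\|\tilde d\|.\tag{3.16}$$

By (3.13) and $r^{-1}\le\sqrt2$,
$$\|\tilde e\|\le\delta\big(\sqrt2(\|h\|+\|\tilde x\|+\|\tilde e\|)+\|\tilde x\|\big),$$
so $\|\tilde e\|\le3\delta(\|h\|+\|\tilde x\|)$. Inserting this in (3.15) and (3.16), we get
$$\|\tilde x\|\le96\rho^{-4}\|h\|+\tfrac12(\|h\|+\|\tilde x\|).$$
Thus $\|h\|+\|\tilde x\|\le194\rho^{-4}\|h\|$, and so $\|\tilde x\|+\|\tilde e\|\le2^8\rho^{-4}\|h\|$. This proves the first two estimates.

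The bound $\|v_n-\bar p\|\le\tau_n$ also holds for $n\le0$. The third estimate therefore follows from (3.14) and $\sum_{k\ge1}|g_k|r^{-k}\le3$. □

**Theorem 3.5.** *Assume* (c1)–(c3) *and $Ep(f,C)\ne\emptyset$. Then Algorithm 1 stops and returns an $\varepsilon$-solution. If $A_f$ has angle $\theta\in(0,\pi/2]$, the number of programs solved is at most*
$$2^{15}\,\kappa^{\nu}\,(10+\log_2\kappa)^2,\qquad\nu=\frac{\pi}{2\pi-2\theta},\quad\kappa=\max\{1,c/\varepsilon\}.\tag{3.17}$$
*In particular,* (3.17) *holds with $\nu=m/(2m-2)$ if $f$ is $m$-cyclically monotone, and with $\nu=1/2$ if $A_f$ has every positive angle.*

*Proof.* By Lemmas 3.1 and 2.3, $A_f$ has angle $\pi/m$ if $f$ is $m$-cyclically monotone. In particular, it always has angle $\pi/2$.

*The output is an $\varepsilon$-solution.* Suppose that (3.4) holds, and write $v=v_N$. Lemma 3.1(i), divided by $\sigma$, gives
$$\frac2\varepsilon f(v,w)\ge\langle s,w-v\rangle-\frac\Gamma{2\sigma}\quad\text{for all }w\in C.\tag{3.18}$$
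For a solution $\wp^*$ we have $f(v,\wp^*)\le0$, and hence $2\langle s,\wp^*-v\rangle\le\Gamma/\sigma$. Consequently,
$$\begin{aligned}0\le\|u_0-s-\wp^*\|^2&=\|u_0-\wp^*\|^2+\|u_0-s-v\|^2-\|u_0-v\|^2+2\langle s,\wp^*-v\rangle\\&\le\|u_0-\wp^*\|^2-\tfrac34\|v-u_0\|^2.\end{aligned}$$
Thus $\|v-u_0\|^2\le\frac43D^2$. Since $\Gamma\ge0$, the test (3.4) gives $\|s\|\le\frac32\|v-u_0\|\le2D$ and $\Gamma/\sigma\le D^2/3$. Now (1.3) follows from (3.18).

*A completed run with $1\le\beta\le1/\nu$ passes the stopping test.* In such a run, (3.3) always holds. Since $2^{1-K}=2^{-10}\rho^3$, Lemma 3.1(ii) and (iii) give (3.13), and Lemma 3.4 applies. Write $\tau=\tau_N$. We have $r^N\le e^{-6(l+2)}\le2^{-12}\rho^6$ and $\rho^2\le\sigma$, so
$$\tau\le\sigma\|h\|/16.$$
Moreover,
$$\|y_{K+1}-v_N\|\le\sqrt\Gamma\le\delta\|v_{N-1}-p_N\|\le\delta(\sqrt2+1)\tau\le\tau.$$
It follows that $\|u_N-y_{K+1}-\sigma h\|\le5\tau$. Hence
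$$\|s+v_N-u_0\|\le\|s-h\|+\|v_N-\bar p\|\le6\tau/\sigma.$$
The left side of (3.4) is at most $37\tau^2/\sigma^2\le\frac{37}{256}\|h\|^2$. The right side is at least $\frac14(\frac{15}{16})^2\|h\|^2$. So (3.4) holds.

*Counting the programs.* For fixed $j$, put $l_j=\lceil2j\nu\rceil$. Then $j\le l_j\le2j$ and $2j/l_j\le1/\nu$. By the previous step, the algorithm stops or increases $j$ no later than in the run with $l=l_j$.

One run uses at most $N(K+1)\le36(l+4)^22^l$ programs. All runs with a given $j$ therefore use at most $144(2j+4)^24^{j\nu}$ programs.

Let $J$ be the least positive integer with $4^J\ge16c/\varepsilon$. Then $4^J\le64\kappa$. For $j=J$ we have $\chi\le1/(8c)$, so (3.3) cannot fail, and the algorithm stops with $j\le J$. Since $4^\nu\ge2$, the total is at most $288(2J+4)^24^{J\nu}$, which is bounded by (3.17).

Neither the algorithm nor the numerical constant depends on $\theta$. The last assertion follows by letting $\theta\downarrow0$. □

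**Corollary 3.6.** *In addition to the assumptions of Theorem 3.5, let $f(v,\wp^*)\le-\gamma\|v-\wp^*\|^2$ for all $v\in C$, where $\wp^*$ is a solution and $\gamma\in(0,c]$ is known. Apply Algorithm 1 with $\varepsilon=\gamma/6$ a total of $k$ times, each time starting from the previous output. The result lies within $2^{-k}D$ of $\wp^*$, and the number of programs is*
$$O\big(k\,(c/\gamma)^\nu\log^2(2c/\gamma)\big).$$

*Proof.* The additional assumption makes $\wp^*$ the only solution. If $v$ is the first output and $t=\|v-\wp^*\|$, then (1.3) gives $6t^2\le D(D+t)$. Hence $t\le D/2$. Repeat the argument. □

The additional assumption holds if $f$ is *$\gamma$-strongly monotone*, that is, if $f(u,v)+f(v,u)\le-\gamma\|u-v\|^2$ on $C$.

For the lower bound, a *query* at $u$ reveals the whole function $f(u,\cdot)$, and any other computation is free. Algorithm 1 uses at most one query per program. The proof below applies the resisting oracle argument of [18] to the shifted Grünwald matrix [17].

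**Theorem 3.7.** *Let $C=\mathcal H$ be infinite-dimensional. Let $0<\theta\le\pi/2$, $\nu=\pi/(2\pi-2\theta)$ and $0<\gamma\le c/12$. For every deterministic method that makes at most $N$ queries, there is a $\gamma$-strongly monotone bi-function satisfying* (c1)–(c3), *with $A_f$ of angle $\theta$, whose solution $\wp^*\neq u_0$ and the output $v$ satisfy*
$$\|v-\wp^*\|\ge4^{-N(3\gamma/c)^\nu}\|u_0-\wp^*\|.\tag{3.19}$$
*If $\theta=\pi/m$, this bi-function is $m$-cyclically monotone. Consequently, for $\varepsilon\le c/24$, guaranteeing an $\varepsilon$-solution on the class of angle $\theta$, or on the corresponding $m$-cyclically monotone class, requires at least $\frac12\big(c/(6\varepsilon)\big)^\nu$ queries.*

*Proof.* We may take $u_0=0$. Put $\beta=1/\nu$. On $\ell_2$, with basis $e_0,e_1,\dots$, define
$$(Tx)_n=-\sum_{k\ge0}(-1)^k\binom\beta kx_{n-1+k},\qquad x_{-1}=0.$$
This is a Toeplitz operator. With $z$ standing for the forward shift, its symbol on the circle is
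$$-\bar z(1-z)^\beta=|1-z|^2(1-z)^{\beta-2}.$$
The symbol has modulus at most $4$, and its argument has modulus at most $(2-\beta)\pi/2=\theta$. By Parseval's identity, $\|T\|\le4$ and $T$ is $\theta$-sectorial. Furthermore, $T$ maps vectors supported in $\{0,\dots,n-1\}$ to vectors supported in $\{0,\dots,n\}$.

Let $q=1-(3\gamma/c)^\nu\in[\frac12,1)$, $\gamma_0=(1-q)^\beta/q\le1$ and $\xi=(q^n)_{n\ge0}$. Direct substitution gives $(T+\gamma_0I)\xi=e_0/q$. For a linear isometry $U:\ell_2\to\mathcal H$, put
$$F(x)=\frac c3\Big(UTU^*x+\gamma_0x-\frac1qUe_0\Big),\qquad f(u,w)=\langle F(u),w-u\rangle.$$
The map $F=A_f$ is $2c$-Lipschitz, which gives (c2). It is strongly monotone with modulus $c\gamma_0/3\ge\gamma$, and it belongs to $\mathcal A_\theta$. Lemma 2.2 gives $m$-cyclic monotonicity when $\theta=\pi/m$. The solution is $\wp^*=U\xi$.

Let $w_1,\dots,w_N$ be the queries, repeating one if necessary, and let $w_{N+1}=v$. Once $w_n$ is known, choose $Ue_{n-1}$ as a unit vector orthogonal to $w_1,\dots,w_n$ and to the earlier columns of $U$. At the end, choose the remaining orthonormal columns orthogonal to all the $w_n$.

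Then $U^*w_n$ is supported in $\{0,\dots,n-2\}$. So $F(w_n)$ depends only on columns already chosen, and all answers are consistent with the final $U$. Since $v$ is orthogonal to $Ue_n$ for $n\ge N$,
$$\|v-\wp^*\|^2\ge\sum_{n\ge N}q^{2n}=q^{2N}\|\wp^*\|^2.$$
The inequality $1-t\ge4^{-t}$ on $[0,\frac12]$ yields (3.19).

Finally, take $\gamma=2\varepsilon$. An $\varepsilon$-solution satisfies $\|F(v)\|\le\varepsilon D$, and therefore $\|v-\wp^*\|\le D/2$. By (3.19), this forces $N(6\varepsilon/c)^\nu\ge\frac12$. □

## 4. Applications

For $F:C\to\mathcal H$, the variational inequality problem is:
$$\text{find }\wp^*\in C\text{ with }\langle F(\wp^*),w-\wp^*\rangle\ge0\quad\text{for all }w\in C.\tag{VIP}$$
Take $f(u,w)=\langle F(u),w-u\rangle$. If $F$ is $L$-Lipschitz, then (c2) holds with $c=L/2$, and (3.2) reads $y_{i+1}=P_C(u_n-\chi F(y_i))$. Theorem 3.5 and Lemma 2.3 give the following result.

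**Corollary 4.1.** *Let $F$ be $L$-Lipschitz and let* (VIP) *be solvable. Suppose that one of the following holds.*

(i) *$F$ is $m$-cyclically monotone on $C$, and $\nu=m/(2m-2)$.*

(ii) *$F$ is Lipschitz and continuously differentiable on $\mathcal H$, every $F'(x)$ is $\theta$-sectorial, and $\nu=\pi/(2\pi-2\theta)$.*

*Then, for $\varepsilon\le L$, Algorithm 1 finds an $\varepsilon$-solution with $O\big((L/\varepsilon)^\nu\log^2(2L/\varepsilon)\big)$ projections and evaluations of $F$.*

If $\mathcal T:\mathcal H\to\mathcal H$ is a $k$-strict pseudo-contraction, then $I-\mathcal T$ is $2/(1-k)$-Lipschitz. Taking $C=\mathcal H$ and $F=I-\mathcal T$, we obtain a bound for fixed point problems.

**Corollary 4.2.** *Let $\mathcal T$ be such a map, with a fixed point, and let $I-\mathcal T$ be $m$-cyclically monotone. Then Algorithm 1 returns $v$ with*
$$\|v-\mathcal Tv\|\le\varepsilon\operatorname{dist}(u_0,\operatorname{Fix}\mathcal T).$$
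*The number of evaluations of $\mathcal T$ is bounded by* (3.17), *with $c=1/(1-k)$ and $\nu=m/(2m-2)$.*

For general maximal monotone operators, the accelerated proximal point method has residual $O(1/N)$ [13]. Any angle below $\pi/2$ improves this order.

**Corollary 4.3.** *Let $A$ be maximal monotone with angle $\theta$ and with a zero, and let $D=\operatorname{dist}(u_0,A^{-1}0)$. For $\chi>0$ and $N\ge120$, take $\beta=2-2\theta/\pi$ and $\rho=12\ln N/N$. Define $u_n$ by* (3.1) *and $v_n=J_{\chi A}u_n$. Then*
$$\operatorname{dist}(0,Av_N)\le\frac{2D}\chi\Big(\frac{12\ln N}N\Big)^{2-2\theta/\pi}.$$
*For an $m$-cyclically monotone $A$, the exponent is $2-2/m$.*

*Proof.* Lemma 3.4 applies with $v_n=p_n$ and gives $\|u_N-v_N\|\le\sigma\|h\|+4\tau_N$. Since $r^N\le N^{-6}\le(\rho/12)^6$, we have $4\tau_N\le\sigma\|h\|$. Firm nonexpansiveness gives $\|h\|\le D$, and $(u_N-v_N)/\chi\in Av_N$. □

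## 5. Illustrations

The examples below are analytic. No numerical experiments are reported.

**Example 5.1.** The Nash–Cournot test problem of [22, 23] has
$$f(u,w)=\langle\mathbf Pu+\mathbf Qw+\mathbf r,w-u\rangle,$$
where $\mathbf Q$ and $\mathbf P-\mathbf Q\neq0$ are symmetric positive semidefinite. Here $c=\|\mathbf P-\mathbf Q\|/2$ and $A_fu=(\mathbf P+\mathbf Q)u+\mathbf r+N_C(u)$. This operator has every positive angle, so Algorithm 1 satisfies (3.17) with $\nu=1/2$.

Now allow $\mathbf P$ to be non-symmetric, keeping $\mathbf P-\mathbf Q$ monotone. In general there is no longer a potential. If $\mathbf P+\mathbf Q$ is $\pi/4$-sectorial, the same algorithm satisfies (3.17) with $\nu=2/3$.

**Example 5.2.** Traffic assignment with asymmetric costs leads to maps $F(x)=\mathbf B^{\mathsf T}\mathcal G(\mathbf Bx)$, where $\mathbf B$ is a link–path incidence matrix [6]. Suppose that $\mathcal G$ is continuously differentiable, $a$-strongly monotone and $b$-Lipschitz on the whole space, with $0<a<b$. For complex $w$, the number $\langle F'(x)w,w\rangle$ has real part at least $a\|\mathbf Bw\|^2$ and modulus at most $b\|\mathbf Bw\|^2$.

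Hence Corollary 4.1(ii) applies with $\theta=\arccos(a/b)$. The exponent is below $1$ and does not depend on $\mathbf B$ or $C$, although $F$ need not be strongly monotone. For $b=2a$, it equals $3/4$.

## 6. Conclusions

Under (c1)–(c3), the dimension-free deterministic complexity of solvable $m$-cyclically monotone equilibrium problems has the exact exponent $m/(2m-2)$. A single self-adaptive algorithm attains all these exponents without knowing $m$ or the Lipschitz-type constant. The upper and lower bounds differ by a squared logarithm, which we have not removed. The count concerns strongly convex programs only and does not include the storage and arithmetic needed for the sums (3.1). We make no claim for merely pseudo-monotone bi-functions, and the lower bound does not cover randomized methods.
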